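# Sharp Coverage Limits for Confidence Regions via Estimated Bregman Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bregman Information is the variance term of a strictly proper score, and it yields a $(1-\alpha)$-confidence region for a random prediction. In practice, the centre and radius of this region come from an ensemble of $n$ models. We determine how much coverage survives this step. For classification with $k$ classes, the worst-case miscoverage is of order $\min\{1,\alpha+k/n\}$, and knowing the true Bregman Information does not remove the term $k/n$. A sparse, resampled centre improves the order to $\min\{1,\alpha+(\alpha k+\ln k)/n\}$ at the same radius. We prove that no procedure with a comparable radius does better, and we give the sharp dependence on the range of the logits. For every convex generator in dimension $d$, the miscoverage is at most $\alpha+O(\sqrt{\alpha d/n}+d/n)$, without moment assumptions. The multi-label log-likelihood attains this excess when $d$ is at least logarithmic in $n$.

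## 1 INTRODUCTION

A trained model is random, because its data and initialization are. It is therefore useful to report a region that contains the prediction of a retrained model with high probability. Gruber and Buettner (2023) derive such a region from their bias-variance decomposition for proper scores. It is a Bregman ball around the mean prediction, whose radius is the Bregman Information divided by $\alpha$. Markov's inequality gives coverage $1-\alpha$ in every dimension.

This guarantee concerns population quantities, whereas applications have only a finite ensemble. For the squared error, the difference is harmless: estimating the mean and variance costs $O(1/n)$ in coverage (Saw et al., 1984). One might hope to extend the Bregman guarantee in the same way, perhaps after correcting the downward bias of the estimator, which Gruber and Buettner list as a limitation. We show that this is impossible and determine what can be achieved instead. Our **contributions** are as follows.

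- In Section 3.1, we find the worst-case miscoverage of the estimated region in the logit space, up to absolute constants. Reaching order $\alpha$ takes order $k/\alpha$ members.
- In Section 3.2, we show that every procedure with a comparable radius needs order $k+(\ln k)/\alpha$ members. In Section 3.3, we give a simple procedure that attains this bound.
- In Section 3.4, we prove a Chebyshev inequality with estimated parameters for all Bregman divergences, with a remainder of optimal order.

## 2 BACKGROUND

We first recall the region and its estimated version, then specialize to classification, and finally discuss related guarantees. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute positive constants.

### 2.1 Bregman Information and Confidence Regions

A differentiable convex function $\phi$ on a convex subset of $\mathbb R^d$ generates the divergence
$$d_\phi(x,y)=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle .$$
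The **Bregman Information** of a random variable $X$ is $B=\mathbb E\phi(X)-\phi(\mathbb EX)$. It equals $\min_x\mathbb E\,d_\phi(x,X)$, and the minimum is attained at $\mathbb EX$ (Banerjee et al., 2005). The region of Gruber and Buettner (2023, Section 3.6) is $\{x: d_\phi(\mathbb EX,x)\le B/\alpha\}$, where $\alpha\in(0,1)$.

**Definition 2.1.** For i.i.d. members $X_1,\dots,X_n$ with average $\bar X$, let
$$\hat B=\frac1n\sum_i\phi(X_i)-\phi(\bar X)=\frac1n\sum_i d_\phi(\bar X,X_i).$$
The **plug-in region** is $\{x:d_\phi(\bar X,x)\le\hat B/\alpha\}$. The **miscoverage** of a random region is the probability that an independent copy $X$ of the members lies outside it.

This probability includes the randomness of the ensemble. Jensen's inequality gives $\mathbb E\hat B\le B$.

### 2.2 Classification in the Logit Space

For $k\ge2$ classes, the members are logit vectors $z_i$ and the generator is $\mathrm{LSE}(z)=\ln\sum_je^{z_j}$. With $\mathrm{sm}$ denoting the softmax, we write $p_i=\mathrm{sm}(z_i)$ for the members, $p=\mathrm{sm}(z)$ for an independent copy, and $q=\mathrm{sm}(\bar z)$ for the ensemble prediction. Then $d_{\mathrm{LSE}}(\bar z,z)=\mathrm{KL}(q\|p)$.

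For $R\in(0,\infty]$, let $\mathcal Z_{k,R}$ be the set of laws of integrable logit vectors with $\max_jz_j-\min_jz_j\le R$.

**Definition 2.2.** A **procedure** maps the ensemble, and possibly independent randomness, to a probability vector $c$ and a radius $r\ge0$. Its region is $\{z:\mathrm{KL}(c\|\mathrm{sm}(z))\le r\}$. The procedure is **within budget** if $\mathbb Er\le B/\alpha$ for every law in $\mathcal Z_{k,R}$.

The budget is the radius of the population region. In particular, the plug-in region is within budget.

### 2.3 Other Finite-Sample Guarantees

The closest result is due to Saw et al. (1984). Their counting argument bounds the plug-in miscoverage for $\phi(x)=x^2$ by $\alpha+2/n$. Stellato et al. (2017) extend the argument to ellipsoids with estimated covariance. Both proofs use only exchangeability, which does not suffice for other generators (Example 3.8). The later exposition of Bregman regions by Gruber (2025) also states the guarantee for population quantities.

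Bregman balls are halfspaces in the variables $(x,\phi(x))$. Relative deviation bounds for VC classes (see Cortes et al., 2019) therefore give a version of our upper bound in Section 3.4 with additional logarithmic factors. They give neither our lower bounds nor the improved rate of Section 3.3.

Conformal prediction (Vovk et al., 2005) guarantees coverage but does not by itself control the radius. Gao et al. (2025) study small-volume confidence sets that compete with Euclidean balls. We are not aware of earlier minimax results for regions measured against the Bregman Information.

## 3 COVERAGE WITH A FINITE ENSEMBLE

The classification results hold for all $k\ge2$, $n\ge1$, $\alpha\in(0,1)$ and $R\in(0,\infty]$. We state them through the rate
$$\Psi(t)=\min\Big\{1,\ \alpha+\frac{1+\min\{t,\alpha R\}}{n}\Big\}.$$
The proofs are in Appendix B.

### 3.1 The Plug-in Region

**Theorem 3.1.** *The supremum over $\mathcal Z_{k,R}$ of the plug-in miscoverage is $\asymp\Psi(k)$. If the radius $\hat B/\alpha$ is replaced by the true value $B/\alpha$, the supremum is still $\gtrsim\min\{1,k/n,\alpha R/n\}$ whenever $\alpha R\ge8$.*

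Thus, replacing the estimator by the true value does not repair the region. The difficulty lies in the centre. A new member may *veto* a class, by giving it a very small probability, while the ensemble still assigns mass to it.

**Example 3.2.** Take $k=1000$ and $n=10$, the sizes in the ImageNet Deep Ensemble of Gruber and Buettner. Let $z=-Re_J$, with $J$ uniform on the first 999 classes. Lemma B.1 gives $B,\hat B\le\ln1000$. It also gives $\mathrm{KL}(q\|p)\ge(R-5)/1000$ whenever the new $J$ did not occur in the ensemble. For any fixed $\alpha$ and large $R$, the miscoverage is therefore at least $(998/999)^{10}>0.99$.

### 3.2 A Lower Bound for Every Procedure

We next allow any choice of centre and any radius within budget.

**Theorem 3.3.** *Every procedure within budget has worst-case miscoverage $\gtrsim\Psi(\alpha k+\ln k)$ over $\mathcal Z_{k,R}$.*

For the term $\alpha k$, only a hidden fraction of order $\alpha$ of the classes can be vetoed. The budget is then so small that the centre must stay close to uniform, so it cannot avoid the hidden classes. Averaging over unobserved coordinates follows the classical argument of Ehrenfeucht et al. (1989).

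### 3.3 An Optimal Centre

The following procedure keeps the plug-in radius and sparsifies the centre. It does not require $R$.

> **Algorithm 1: Region with a resampled centre**
>
> 1. Compute $q$ and $\hat B$. If $\hat B=0$, return centre $q$ and radius $0$.
> 2. Draw $s=\lceil8\alpha k/\hat B\rceil$ independent labels from $q$. Let $c$ be their empirical distribution.
> 3. If $\sum_j(c_j-q_j)^2/q_j>2k/s$, repeat step 2.
> 4. Return centre $c$ and radius $\hat B/\alpha$.

The statistic in step 3 has mean $(k-1)/s$, so each draw is accepted with probability at least $1/2$. Sparsification by sampling goes back to Maurey (see Pisier, 1981).

**Theorem 3.4.** *Algorithm 1 is within budget and has miscoverage $\lesssim\Psi(\alpha k+\ln k)$ for every law in $\mathcal Z_{k,R}$. It is therefore minimax optimal up to an absolute constant.*

The main step is that a dimension-free inequality does hold once vetoes are clipped. Let $N=n+1$, $f(y)=e^y-1-y$ and $f_N(y)=f(\max\{y,-N\})$. For a positive vector $a$, define
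$$K(a,p)=\sum_ja_jf_N\big(\ln(p_j/a_j)\big).$$
With $f$ in place of $f_N$, the quantity $K(q,p)$ would equal $\mathrm{KL}(q\|p)$.

**Lemma 3.5.** *Let $\Gamma=K(q,p)/\hat B$, where $0/0=0$ and $x/0=\infty$ for $x>0$. For every law of logits and every $\beta>0$,*
$$\mathbb E\min\{1,\beta\Gamma\}\le131\beta+32/n .$$

Applying the three theorems with $\alpha/\lambda$ in place of $\alpha$ shows how much the radius must grow to restore the nominal coverage.

**Corollary 3.6.** *There are absolute constants $c_0,C_0>0$ such that the following holds for $R=\infty$ and $\alpha\le c_0$. Let $\lambda^*$ be the infimum of all $\lambda\ge1$ for which some procedure has miscoverage at most $\alpha$ and $\mathbb Er\le\lambda B/\alpha$ under every law.*

- *If $n\le c_0(\ln k)/\alpha$, then $\lambda^*=\infty$.*
- *If $n\ge C_0(\ln k)/\alpha$, then $\lambda^*\asymp1+k/n$.*
- *If $n\le c_0k/\alpha$, no finite $\lambda$ suffices for centre $q$ and radius $\lambda\hat B/\alpha$.*

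### 3.4 General Generators

The last result covers exponential families in their natural parameters and strictly proper scores on finitely many outcomes. It retains the constant $1$ in front of $\alpha$.

**Theorem 3.7.** *For every differentiable convex $\phi$ in dimension $d$ and every law, the plug-in miscoverage is at most*
$$\min\Big\{4\alpha+\frac{24(d+2)}n,\ \ \alpha+C\Big(\sqrt{\frac{\alpha d}n}+\frac dn\Big)\Big\},$$
*where $C$ is an absolute constant. Conversely, let $\phi(x)=\sum_{j\le d}\ln(1+e^{x_j})$, the generator of the multi-label log-likelihood. If $\alpha\le1/3$ and $d\ge1500\ln(n+1)$, some finitely supported law has*
$$\text{miscoverage}-\alpha\ \gtrsim\ \min\Big\{1,\sqrt{\frac{\alpha d}n}+\frac dn\Big\}.$$

Independence is essential here, unlike for the squared error.

**Example 3.8.** Let $k\ge1/\alpha$ and $n+1=kt$ for an integer $t$. Put $t$ copies of each logit vector $-Me_1,\dots,-Me_k$ in random order, and use the first $n$ as the ensemble. If the last is $-Me_j$, then as $M\to\infty$,
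$$q\to e_j,\qquad \mathrm{KL}(q\|p)/M\to1,\qquad \hat B/M\to(t-1)/n<\alpha .$$
Hence exchangeable ensembles of arbitrarily large size can have coverage zero.

### 3.5 Practical Limitations and Future Work

Our results are worst-case statements, and we have not measured coverage on trained networks. The hard examples need a logit range that is large compared with $n$. For $R\le n$, Theorem 3.1 gives miscoverage $\lesssim\alpha+1/n$ for any number of classes.

The constants are not optimized, and Theorem 3.3 concerns only Bregman balls. We leave open the exact order of the excess over $\alpha$ for LSE, and for general generators when $d$ is small compared with $\ln n$.

## 4 CONCLUSION

The dimension-free coverage of Bregman confidence regions does not extend to finite ensembles. With unrestricted logits, the plug-in region needs order $k/\alpha$ members. Resampling its centre reduces this to order $k+(\ln k)/\alpha$, and no procedure with a comparable radius needs fewer.

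## A OVERVIEW

Section B.1 collects elementary facts. We prove Theorem 3.3 in Section B.2, Lemma 3.5 in Section B.3, Theorem 3.4 in Section B.4, and Theorem 3.7 in Section B.5. Theorem 3.1 uses these results and is proved in Section B.6.

## B MISSING PROOFS

### B.1 Preliminaries

Throughout, $N=n+1$. Let $h(a,b)=a\ln(a/b)-a+b\ge0$, with $h(0,b)=b$. Then $\mathrm{KL}(c\|p)=\sum_jh(c_j,p_j)$, and $h(a,b)=af(\ln(b/a))$ for $a>0$. Elementary calculus gives
$$\min\{y^2,|y|\}/e\le f(y)\le y(e^y-1),\qquad f(y)\le|y|\ \text{ for }y\le0. \tag{1}$$
The geometric mean of the members satisfies
$$g_j:=\prod_{i\le n}p_{ij}^{1/n}=e^{-\hat B}q_j. \tag{2}$$
For a random variable $U\in[0,1]$, convexity of the exponential gives
$$\mathbb Ee^{-U}\le e^{-\mathbb EU/2},\qquad\mathbb Ee^{U}\le e^{2\mathbb EU}. \tag{3}$$
We also use the change-of-measure inequality of PAC-Bayesian analysis (Catoni, 2007). For probability vectors $q,\pi$ and real numbers $F_j$,
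$$\sum_jq_jF_j\le\mathrm{KL}(q\|\pi)+\ln\sum_j\pi_je^{F_j}. \tag{4}$$

In the lower bounds we may assume $R<\infty$, since the case $R=\infty$ follows by choosing a large finite $R$. Let $u$ be the uniform distribution on the classes. For a set $G$ of classes, put $z^G=-R\mathbf 1_G$ and $p^G=\mathrm{sm}(z^G)$.

**Lemma B.1.**

*(i) If $0<u(G)\le3/4$ and $c(G)\ge u(G)/8$, then $\mathrm{KL}(c\|p^G)\ge(R-5)c(G)$.*

*(ii) If a law is supported on vectors $z^G$ with $G$ disjoint from a fixed nonempty set $A$, then $B,\hat B\le-\ln u(A)$.*

*Proof.* We have $p^G(G)\le4u(G)e^{-R}$. The log-sum inequality and $h\ge0$ give
$$\mathrm{KL}(c\|p^G)\ge h\big(c(G),p^G(G)\big)\ge c(G)(R-\ln32-1),$$
which proves (i). For (ii), note that $\mathrm{LSE}(z^G)\le\ln k$. Every average of these vectors vanishes on $A$, so its LSE is at least $\ln|A|$. ∎

The **veto law** of distinct nonempty sets $G_1,\dots,G_m$, with $m\le N$, gives probability $1/N$ to each $z^{G_b}$ and the remaining probability to $0$. An index $b$ is **unseen** if $z^{G_b}$ does not occur in the ensemble. This has probability $(1-1/N)^n\ge1/e$. Thus the number $W$ of unseen indices satisfies $\mathbb EW\ge m/e$.

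### B.2 Proof of Theorem 3.3

Fix a procedure within budget. We prove four lower bounds.

**The term $1/n$.** The law concentrated at $0$ has $B=0$, so $r=0$ almost surely on the all-zero ensemble. Under the veto law of $G_1=\{1\}$, this ensemble occurs with probability at least $1/e$. A region of radius zero misses one of the two support points, each of probability at least $1/N$. The miscoverage is at least $1/(eN)$.

**The term $\alpha$.** Let $p'=\mathrm{sm}(\tau e_1)$ and $H=\sum_j(\sqrt{u_j}-\sqrt{p'_j})^2$. As $\tau\to0$, we have $\mathrm{KL}(u\|p')/H\to2$. Fix $\tau\in(0,R]$ for which this ratio is at most $3$.

Let $z=\tau e_1$ with probability $\alpha/24$, and $z=0$ otherwise. Then $B\le\mathbb E\,\mathrm{KL}(u\|p)\le\alpha H/8$, so $\mathbb P(r\ge H/4)\le1/2$. Since $\mathrm{KL}(c\|p)\ge\|\sqrt c-\sqrt p\|_2^2$, the triangle inequality shows that a region containing both support points has $r\ge H/4$. The miscoverage is at least $\alpha/48$.

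**The term $\alpha\min\{k,R\}/n$.** Put
$$\ell=\lceil2^{14}/\alpha\rceil,\qquad m=\lfloor\min\{k/\ell,R/\ell,N/2\}\rfloor,\qquad M=m\ell,$$
and suppose $m\ge1$. Partition the classes into $M$ groups $G_{b,t}$, where $b\le m$ and $t\le\ell$, each of $u$-mass in $[1/(2M),2/M]$. Draw $\theta_1,\dots,\theta_m$ independently and uniformly from $\{1,\dots,\ell\}$, and use the veto law of the sets $G_{b,\theta_b}$.

Lemma B.1(ii) gives $B\le-\ln(1-2/\ell)\le4/\ell$. Hence $\mathbb Er\le2^{-12}$ and $\mathbb P(r>2^{-9})\le1/8$. Suppose $r\le2^{-9}$.

- If $\mathrm{KL}(c\|u)>r$, the region misses $0$, which has probability at least $1/2\ge m/N$.
- Otherwise, Pinsker's inequality bounds the total variation distance between $c$ and $u$ by $1/32$. So at most $M/8$ groups have $c(G)<1/(4M)$. For every other group, Lemma B.1(i) gives $\mathrm{KL}(c\|p^G)\ge(R-5)/(4M)\ge1/8>r$.

Given the ensemble and $(c,r)$, each $\theta_b$ with $b$ unseen is still uniform. In all cases, the conditional miscoverage is therefore at least
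$$\frac1N\Big(W-\frac m8-m\mathbf 1\{r>2^{-9}\}\Big).$$
Its expectation is at least $(m/N)(1/e-1/4)\ge m/(9N)$. Some fixed $\theta$ attains this bound.

**The term $\min\{\ln k,\alpha R\}/n$.** Put $m=\lfloor\min\{\log_2k,\alpha R/40,N\}\rfloor$, and suppose $m\ge1$. Partition the classes into groups indexed by $\{0,1\}^m$, each of $u$-mass at least $2^{-m-1}$. Let $G_{b,t}$ be the union of the groups whose $b$-th bit is $t$. Its $u$-mass lies in $[1/4,3/4]$.

Draw $\theta$ uniformly from $\{0,1\}^m$ and use the veto law of the sets $G_{b,\theta_b}$. The group indexed by $1-\theta$ is never vetoed. Thus $B\le2m$ and $\mathbb P(r>16m/\alpha)\le1/8$.

For unseen $b$, we have $c(G_{b,\theta_b})\ge1/2$ with conditional probability at least $1/2$. Lemma B.1(i) then gives a divergence of at least $(R-5)/2>16m/\alpha$. The miscoverage, averaged over $\theta$, is at least $\frac m{2N}(\frac1e-\frac18)\ge m/(9N)$.

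Finally, note that
$$\min\{\alpha k+\ln k,\alpha R\}\le\alpha\min\{k,R\}+\min\{\ln k,\alpha R\}.$$
If $m=0$ in either construction, the corresponding term is dominated by a constant times $1/n$. The maximum of the four bounds is therefore $\gtrsim\Psi(\alpha k+\ln k)$. ∎

### B.3 Proof of Lemma 3.5

We start with a scalar leave-one-out estimate.

**Lemma B.2.** *Let $x_1,\dots,x_N$ sum to zero. Put $y_i=-x_i/n$ and $v=\sum_if(x_i)$. Then*
$$\sum_ie^{y_i}f_N(-Ny_i)\le20v,\qquad n\sum_if(y_i)\le15v .$$

*Proof.* If $y_i\le1$, then $N\le2n$ and (1) give
$$Ny_i(e^{y_i}-1)\le2N\min\{y_i^2,|y_i|\}\le4\min\{x_i^2,|x_i|\}\le11f(x_i).$$
Consequently $nf(y_i)\le11f(x_i)$. No clipping occurs for these indices, and direct expansion gives
$$e^{y_i}f(-Ny_i)=f(x_i)-f(y_i)+Ny_i(e^{y_i}-1)\le12f(x_i).$$

Now suppose $I=\{i:y_i>1\}$ is nonempty, and put $Y=\sum_{i\in I}y_i>1$. The remaining $x_i$ sum to $nY$, and their number $t$ lies between $1$ and $n$. Convexity and $f(0)=0$ give
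$$v\ge tf(nY/t)\ge nf(Y)\ge ne^Y/4 .$$
A sum of numbers that are all at least $2$ is at most their product. Hence $\sum_{i\in I}e^{y_i}\le e^Y\le4v/n$. Since $f(-N)\le N\le2n$ and $f(y_i)\le e^{y_i}$ on $I$, these indices contribute at most $8v$ and $4v$ to the two sums. ∎

**The event $\hat B\le1$.** Regard the new prediction as member $N$. Let $\gamma_j$ be the geometric mean of $p_{1j},\dots,p_{Nj}$. Put
$$x_{ij}=\ln(p_{ij}/\gamma_j),\qquad y_{ij}=-x_{ij}/n,\qquad v=\sum_{i,j}\gamma_jf(x_{ij}).$$
If $v=0$, all predictions agree and $\Gamma=0$. Assume $v>0$.

A superscript $(i)$ means that member $i$ is held out as the new prediction. Then $g^{(i)}_j=\gamma_je^{y_{ij}}$ and $\ln(p_{ij}/g_j^{(i)})=-Ny_{ij}$. Define $\delta_i=\sum_j\gamma_j[f(x_{ij})+nf(y_{ij})]\ge0$. Applying Lemma B.2 to each class gives
$$\sum_iK(g^{(i)},p_i)\le20v,\qquad\sum_i\delta_i\le16v. \tag{5}$$
Because $\sum_{l\ne i}x_{lj}=ny_{ij}$, we also have, by (2),
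$$v-\delta_i=\sum_j\gamma_j\Big(\sum_{l\ne i}e^{x_{lj}}-ne^{y_{ij}}\Big)=n\big(1-e^{-\hat B^{(i)}}\big)\le n\hat B^{(i)} .$$
So all but at most 32 indices satisfy $\hat B^{(i)}\ge v/(2n)$.

The slope of $f_N$ is at least $-1$. Together with (2), this gives $K(q,p)\le e^{\hat B}K(g,p)+\hat B$. Using (5), we obtain
$$\frac1N\sum_i\mathbf 1\{\hat B^{(i)}\le1\}\min\{1,\beta\Gamma^{(i)}\}\le\frac{32}N+(40e+1)\beta .$$
By exchangeability, this event contributes at most $32/n+110\beta$.

**The event $\hat B>1$.** This event requires $n\ge2$. Put
$$\pi=\mathbb Ep,\qquad\kappa=\mathrm{KL}(q\|\pi),\qquad W_1=\sum_jg_j^2/\pi_j .$$
Jensen's inequality gives $\mathbb Eg_j^2=(\mathbb Ep_j^{2/n})^n\le\pi_j^2$, so $\mathbb EW_1\le1$. By Jensen's inequality and (2),
$$\kappa\le\ln\sum_jq_j^2/\pi_j\le2\hat B+W_1. \tag{6}$$

Let $\lambda_j(p)=\min\{(\ln(\pi_j/p_j))_+,N\}$. By (1), $f_N(y)\le e^y+\min\{(-y)_+,N\}$. Also $\sum_jq_j(\ln(q_j/\pi_j))_+\le\kappa+1$. Therefore
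$$K(q,p)\le2+\kappa+\sum_jq_j\lambda_j(p). \tag{7}$$
Since $p_{ij}e^{\lambda_j(p_i)}\le p_{ij}+\pi_j$, inequality (4) with reference vector $p_i$ yields
$$\frac1n\sum_{i,j}q_j\lambda_j(p_i)\le\frac1n\sum_i\mathrm{KL}(q\|p_i)+\ln2=\hat B+\ln2 .$$

Set $F_j=\frac1N\sum_{i\le n}[\frac12\mathbb E\lambda_j(p)-\lambda_j(p_i)]$ and $W_2=\sum_j\pi_je^{F_j}$. By (3), $\mathbb EW_2\le1$. Applying (4) again, with $2N/n\le3$, gives
$$\sum_jq_j\,\mathbb E\lambda_j(p)\le2(\hat B+\ln2)+3(\kappa+W_2).$$
Combining this with (6) and (7),
$$\mathbb E[K(q,p)\mid z_1,\dots,z_n]\le4+10\hat B+4W_1+3W_2 .$$
Hence $\mathbb E[\Gamma\mathbf 1\{\hat B>1\}]\le21$. Adding the two contributions proves the lemma. ∎

We record two consequences of the definition of $K$. Let $\mathcal V=\{j:\ln(q_j/p_j)>N\}$ be the set of vetoed classes. Since $f(-N)\ge n$,
$$K(q,p)\ge\sum_{j\notin\mathcal V}h(q_j,p_j)+n\,q(\mathcal V). \tag{8}$$
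For finite $R$, both $\ln(kq_j)$ and $\ln(kp_j)$ lie in $[-R,R]$. By (1), $h(q_j,p_j)\le2Rq_j$ on $\mathcal V$, so
$$\mathrm{KL}(q\|p)\le(1+2R/n)K(q,p). \tag{9}$$

### B.4 Proof of Theorem 3.4

The budget holds because $\mathbb E\hat B\le B$. With $x=\ln(q_j/p_j)$, we have
$$h(c_j,p_j)=h(c_j,q_j)+h(q_j,p_j)+(c_j-q_j)x .$$
The first term is at most $(c_j-q_j)^2/q_j$. The last is at most $(c_j-q_j)^2/(2q_j)+q_jx^2/2$, which we use if $|x|\le1$. It is also at most $(c_j+q_j)|x|$, which we use otherwise. By (1),
$$h(c_j,p_j)\le\frac{2(c_j-q_j)^2}{q_j}+\Big(4+\frac{3c_j}{q_j}\Big)h(q_j,p_j). \tag{10}$$

Condition on the ensemble and on $p$, and suppose $\hat B>0$. For the accepted centre, the first terms in (10) sum to at most $4k/s\le\hat B/(2\alpha)$. The acceptance probability is at least $1/2$, so $\mathbb Ec_j\le2q_j$. Markov's inequality and (9) bound the conditional miscoverage by
$$20\alpha\,\mathrm{KL}(q\|p)/\hat B\le20\alpha(1+2R/n)\Gamma .$$
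If $\hat B=0$, a miss implies $\Gamma=\infty$. For finite $R$, Lemma 3.5 therefore gives miscoverage $\lesssim\alpha+(1+\alpha R)/n$. It remains to prove a bound that does not depend on $R$.

**The event $\hat B\le8\alpha k+\ln k$.** The case $\hat B=0$ is handled as above, so assume $\hat B>0$. By (8), the accepted centre charges $\mathcal V$ with conditional probability at most $s\,\mathbb Ec(\mathcal V)\le2sK(q,p)/n$.

If it does not charge $\mathcal V$, then $h(c_j,p_j)=p_j\le q_j=(c_j-q_j)^2/q_j$ for $j\in\mathcal V$. The second term of (10) is then needed only for $j\notin\mathcal V$. By (8) and Markov's inequality, the conditional miscoverage is at most
$$\big(20\alpha+2s\hat B/n\big)\Gamma .$$
On this event, $s\hat B\le16\alpha k+\ln k$. By Lemma 3.5, the event contributes $\lesssim\alpha+(1+\alpha k+\ln k)/n$.

**The event $\hat B>8\alpha k+\ln k$.** Now $s=1$, so $c=e_J$ for a class with $1/q_J\le2k+1\le k^3$. The divergence from the centre is $-\ln p_J\ge0$. By (2), its ensemble average is $\hat B+\ln(1/q_J)\le4\hat B$. So at most $4\alpha n$ members lie outside the region.

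For $\varepsilon\in(0,1)$, choose deterministic quantiles $t_j$ with
$$\mathbb P(-\ln p_j>t_j)\le\varepsilon\le\mathbb P(-\ln p_j\ge t_j).$$
If the miscoverage given the ensemble and $J$ exceeds $\varepsilon$, then $\hat B/\alpha<t_J$. In that case, at most $4\alpha n$ members satisfy $-\ln p_{iJ}\ge t_J$. By (3) and a union bound over classes, this has probability at most $k\exp(4\alpha n-n\varepsilon/2)$. Integrating the minimum of this bound and $1$ over $\varepsilon$ gives a contribution of at most $8\alpha+2(1+\ln k)/n$. ∎

### B.5 Proof of Theorem 3.7

#### B.5.1 A uniform Markov inequality

Let $V$ be any random vector in $\mathbb R^D$. For a sample $A$ of independent copies, define
$$\|w\|_A=\sum_{v\in A}|\langle w,v\rangle|,\qquad\Sigma_A(w)=\sum_{v\in A}\min\{|\langle w,v\rangle|,1\},$$
and let $\mu(w)=\mathbb E\min\{|\langle w,V\rangle|,1\}$. All three functions are continuous, even and subadditive. We show that a sample $S$ of size $n$ satisfies
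$$\mathbb E\sup_{\|w\|_S\le\alpha n}\mu(w)\le\min\Big\{4\alpha+\frac{24D}n,\ \alpha+C\sqrt{\frac{\alpha D}n}+\frac{CD}n\Big\}. \tag{11}$$

The next lemma combines PAC-Bayesian smoothing (Audibert and Catoni, 2011) with an $L^1$ analogue of leave-one-out leverage arguments (see Mourtada et al., 2021).

**Lemma B.3.** *Let $A,A'$ be independent samples with $|A'|\le|A|+1$. For both $F=\frac12|A'|\mu-\Sigma_{A'}$ and $F=\Sigma_{A'}-2|A'|\mu$,*
$$\mathbb E\sup_w\,[F(w)-\|w\|_A]\le6D .$$

*Proof.* Fix $\varepsilon>0$. Let $\nu_A$ have density proportional to $\exp(-\|w\|_A-\varepsilon\|w\|_2)$, and draw $\xi\sim\nu_A$. Under a density proportional to the exponential of minus a norm, that norm has mean $D$. Exchangeability of $A\cup\{V\}$ therefore gives
$$\mathbb E\int|\langle w,V\rangle|\,d\nu_{A\cup\{V\}}(w)\le\frac D{|A|+1}. \tag{12}$$

Fix $A$ and $V\ne0$, and let $Y=|\langle\xi,V\rangle|$. Marginals and survival functions of log-concave densities are log-concave (Prékopa, 1973). Since $\nu_A$ is symmetric, the survival function of $Y$ is log-concave and equals $1$ at $0$. Hence
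$$\mathbb P(Y>t+t')\le\mathbb P(Y>t)\,\mathbb P(Y>t')\qquad(t,t'\ge0).$$
Integrate against $e^{-t-t'}$ and write $\Lambda=\mathbb E_\xi e^{-Y}$. This gives $1-\Lambda-\mathbb E_\xi[Ye^{-Y}]\le(1-\Lambda)^2$, or equivalently
$$1-\Lambda\le\frac{\mathbb E_\xi[Ye^{-Y}]}\Lambda=\int|\langle w,V\rangle|\,d\nu_{A\cup\{V\}}(w).$$
The last inequality is trivial for $V=0$. Since $\min\{y,1\}\le2(1-e^{-y})$, inequality (12) yields $\mathbb E\mu(\xi)\le2D/(|A|+1)$.

The law of $w+\xi$ has density at most $\exp(\|w\|_A+\varepsilon\|w\|_2)$ with respect to $\nu_A$. Subadditivity gives $F(w)\le F(w+\xi)+\Sigma_{A'}(\xi)+2|A'|\mu(\xi)$. Thus, by Jensen's inequality, every $w$ satisfies
$$F(w)-\|w\|_A-\varepsilon\|w\|_2\le\ln\mathbb E_\xi e^{F(\xi)}+\mathbb E_\xi\big[\Sigma_{A'}(\xi)+2|A'|\mu(\xi)\big].$$
The first term on the right has nonpositive expectation, by (3) and the independence of $A'$ and $\xi$. The second has expectation at most $6D$. Let $\varepsilon\downarrow0$ and use monotone convergence. ∎

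Splitting any sample $S$ into halves and using $\Sigma_{A'}\le\|\cdot\|_{A'}$ gives
$$\mathbb E\Delta_S\le24D,\qquad\text{where }\Delta_S=\sup_w\big[|S|\mu(w)-4\|w\|_S\big]\ge0. \tag{13}$$
This proves the first bound in (11). It also proves the second if $a:=\alpha n\le D$.

Suppose $a>D$. Split $S$ into nonempty samples $A,A'$ whose sizes differ by at most one. Condition on $A$, and put $Z(w)=|A'|\mu(w)-\Sigma_{A'}(w)$. Since $|A'|\le2|A|$,
$$|A'|\mu(w)\le8\|w\|_A+2\Delta_A. \tag{14}$$

We use chaining on the ball $\{\|w\|_A\le a\}$. Let $L=\lceil\log_2(a/D)\rceil$. For $1\le l\le L$, the volume bound, applied modulo the kernel of $\|\cdot\|_A$, gives a $2^{-l}a$-net with at most $(3\cdot2^l)^D$ points. Let $w_l$ be a net point closest to $w$, and let $w_0=0$.

There are at most $e^{4Dl}$ increments $Z(w_l)-Z(w_{l-1})$. Each is a sum of independent centred variables bounded by $2$. By (14), its variance is at most
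$$|A'|\mu(w_l-w_{l-1})\le24\cdot2^{-l}a+2\Delta_A .$$
Bernstein's maximal inequality bounds the expected maximum of at most $e^t$ such sums, each of variance at most $\sigma^2$, by a constant times $\sigma\sqrt t+t$ (Boucheron et al., 2013, Chapter 2).

The remainder satisfies $|Z(w)-Z(w_L)|\le|A'|\mu(w-w_L)+\Sigma_{A'}(w-w_L)$, with $\|w-w_L\|_A\le D$. Its expected supremum is $\lesssim D$ by (13), (14) and the second case of Lemma B.3. Averaging over $A$ gives
$$\mathbb E\sup_{\|w\|_A\le a}Z(w)\lesssim D+\sum_{l\le L}\Big(\sqrt{(2^{-l}a+D)Dl}+Dl\Big)\lesssim\sqrt{aD}+DL^2\lesssim\sqrt{aD}.$$
The same bound holds for the process $Z'$ obtained by swapping the halves. If $\|w\|_S\le a$, then $w$ lies in both balls and $n\mu(w)\le Z(w)+Z'(w)+a$. This proves (11).

#### B.5.2 The upper bound

Take $V=(X,\phi(X),1)$ and $D=d+2$. We can write $d_\phi(\bar X,X)=\langle\hat w,V\rangle$, where $\hat w$ depends only on the ensemble. Since divergences are nonnegative, $\|\hat w\|_S=n\hat B$.

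For $\eta>0$, the vector $w=\alpha\hat w/(\hat B+\eta)$ satisfies $\|w\|_S\le\alpha n$, and
$$\mathbb P\big(d_\phi(\bar X,X)>(\hat B+\eta)/\alpha\ \big|\ S\big)\le\mu(w).$$
Apply (11) and let $\eta\downarrow0$. ∎

#### B.5.3 The lower bound

Again write $a=\alpha n$.

**The case $d>8a$.** Let $m=\min\{d,N\}$. Give probability $1/N$ to each $-Me_j$ with $j\le m$, and the rest to $0$. Then $\hat B\le d\ln2$, while $d_\phi(\bar X,-Me_j)\ge M/2-\ln2$ for unseen $j$. For large $M$, the miscoverage is at least $m/(eN)$. This is at least $\alpha+1/30$ if $d\ge N$, and at least $\alpha+d/(20n)$ otherwise. Since $\sqrt{\alpha d/n}\le d/n$, the claim follows.

**The case $d\le8a$.** Let $m=\lfloor d/8\rfloor$, so that $\max\{d/16,90\ln n,100\}\le m\le a$. Put
$$t=\sqrt{am}/6,\qquad\rho=(a+t)/n\le7\alpha/6<1/2 .$$
Let $\zeta$ equal each of $\pm e_1,\dots,\pm e_m$ with probability $\rho/m$, and $0$ otherwise. Set $X=M\zeta+\sqrt M\,\mathbf 1$. Let $n_j^\pm$ count the occurrences of $\pm e_j$ among $\zeta_1,\dots,\zeta_n$, and put $T=\sum_j\min\{n_j^+,n_j^-\}$.

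As $M\to\infty$, we have $\partial_j\phi(\bar X)\to b_j:=\mathbf 1\{n_j^+\ge n_j^-\}$. Therefore
$$\hat B/M\to T/n,\qquad d_\phi(\bar X,X)/M\to\sum_j\big((\zeta_j)_+-b_j\zeta_j\big),$$
where $\zeta_j$ in the last sum denotes a coordinate of the new draw. For each $j\le m$, the second limit equals $1$ at exactly one of $\pm e_j$. The sample space is finite, so for large $M$ the miscoverage is at least $\rho\,\mathbb P(T<a)$.

The difference $n_j^+-n_j^-$ has second moment $v=2n\rho/m\ge1$ and fourth moment at most $v+3v^2\le4v^2$. Hölder's inequality gives $\mathbb E|n_j^+-n_j^-|\ge\sqrt v/2$. Thus
$$\mathbb ET\le n\rho-m\sqrt v/4\le a-t .$$

Changing one member's $\zeta$ from $0$ to any other value raises $T$ by a number in $[0,1]$. So the Doob martingale of $T$ has increments bounded by $1$, with conditional variances at most $2\rho$. For such a martingale with total conditional variance at most $\sigma^2$, Freedman (1975) bounds the probability of an upward deviation $t$ by $\exp(-t^2/(2\sigma^2+2t/3))$. Hence
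$$\mathbb P(T\ge a)\le\exp\Big(-\frac{t^2}{4n\rho+2t/3}\Big)\le e^{-m/180}\le n^{-1/2}.$$
Since $m\ge196\alpha$, the miscoverage is at least
$$\alpha+\frac16\sqrt{\frac{\alpha m}n}-\frac{7\alpha}{6\sqrt n}\ \ge\ \alpha+\frac1{12}\sqrt{\frac{\alpha m}n}.$$
As $m\ge d/16$ and $d/n\le\sqrt{8\alpha d/n}$, the claim follows. ∎

### B.6 Proof of Theorem 3.1

Theorem 3.7 bounds the miscoverage by $4\alpha+24(k+2)/n$. For finite $R$, inequality (9) and Lemma 3.5 also bound it by $131\alpha(1+2R/n)+32/n$. The minimum of these two bounds and $1$ is $\lesssim\Psi(k)$.

The plug-in region is within budget, so Theorem 3.3 supplies the terms $\alpha$ and $1/n$ of the lower bound. This suffices if $\alpha R<8$. Otherwise, put
$$m=\lfloor\min\{k/2,\alpha R/8,N\}\rfloor\ge1 .$$
Use the veto law of $m$ disjoint sets of size $\lfloor k/(2m)\rfloor$, and let $\sigma$ be their common $u$-mass. Since $m\sigma\le1/2$, Lemma B.1(ii) gives $B,\hat B\le2m\sigma$.

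If $b$ is unseen, then $\bar z$ attains its maximum $0$ on all of $G_b$, so $q(G_b)\ge\sigma$. By Lemma B.1(i) and $R\ge8m/\alpha$,
$$\mathrm{KL}(q\|p^{G_b})\ge(R-5)\sigma>2m\sigma/\alpha\ge\max\{B,\hat B\}/\alpha .$$
With either radius, the miscoverage is therefore at least
$$\frac{\mathbb EW}N\ge\frac m{eN}\gtrsim\min\Big\{1,\frac kn,\frac{\alpha R}n\Big\}.\qquad\blacksquare$$
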